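# Continual Density Ratio Estimation with Logarithmically Many Checkpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual density ratio estimation (CDRE) follows the ratio between the initial and current distributions of a stream by multiplying one-step estimates. Its error grows with time, even when the stream only revisits old ground. We ask how much an estimator must remember to prevent this. For log-linear ratios with $d$ features, let $m$ be the *range* of the stream, the volume swept out by a fixed cube around its feature mean. We give an estimator that stores no samples, keeps at most about $\ln m$ model checkpoints on average, and has squared error $O(m/n)$ for a number of steps exponential in the batch size $n$. This rate is minimax optimal even with unlimited memory. We then determine the memory needed by differentiable streaming estimators, including the leading constant. It is $(d+1)\ln m$ real numbers for $d\ge2$, and $\log_2m$ for $d=1$. With any fixed fraction less, the worst-case asymptotic variance jumps from $O(m)$ to $\exp(m^{\Omega(1)})$, and we find the exact exponent.

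## 1 Introduction

A deployed model often sees data that drift slowly and return many times to earlier conditions. To reweight such data, or to measure how far they have moved, one needs the ratio $p/q_t$ of the initial distribution to the current one. If old samples cannot be kept, there are two standard options:

1) Store a summary of $p$ and compare each new batch with it. The variance is then exponential in the divergence between $p$ and $q_t$.
2) Estimate each ratio $q_{t-1}/q_t$ and multiply. This is CDRE (Chen et al., 2021). It avoids the exponential cost, but every step adds an error that is never removed.

Chen et al. prove asymptotic normality for a single step and point out that earlier errors are inherited. Many of these errors come from loops of the stream, around which the true ratios multiply to one. An estimator could cancel them by keeping a checkpoint for every region it has seen, but its memory would then be proportional to the range. Our question is: *how much memory does it take for the error to depend on where the stream has been, and not on how long it has run?*

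Earlier work does not address this. Telescoping estimation (Rhodes et al., 2020) uses samples from every intermediate distribution. For normalizing constants, Chehab et al. (2023) show that chaining turns exponential error into polynomial error. Micaletto (2026) gives finite-sample bounds for that problem in terms of effective resistance, with all samples available. Zhang et al. (2023) estimate ratios online, but retain the initial sample and assume a bounded ratio. Gafni et al. (2026) track a recurring mean with regret governed by the number of distinct values, using memory that grows with time.

We make three contributions:

*i)* We show that a stack with random priorities shortens any walk on $m$ sites to a chain of expected length exactly $m$. Its expected height is exactly $H_m=\sum_{j\le m}1/j$.

*ii)* We build from it a ratio estimator that attains the minimax rate $m/n$ over an exponentially long horizon.

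*iii)* We determine the trade-off between memory and variance over all differentiable streaming estimators, whether or not they use checkpoints. Our estimator attains it.

Sec. 2 fixes the setting. Sec. 3 presents the estimator and the results, Sec. 4 gives two applications, and Sec. 5 discusses their scope. Proofs are in the appendices.

## 2 Preliminaries

We identify an observation with its feature vector $x\in\mathbb R^d$. Log ratios will lie in the space $\mathcal A$ of affine functions on $\mathbb R^d$, which has dimension $d+1$.

### 2.1 KLIEP with a prescribed mean

The log-linear form of the KL importance estimation procedure (KLIEP; Sugiyama et al., 2008) uses the numerator distribution only through its mean $z$. Given denominator samples $x_1,\dots,x_n$ and a radius $\rho$, it computes

$$\hat\Phi(\beta)=\frac1n\sum_{i=1}^n e^{\beta\cdot(x_i-z)},\qquad \hat\beta\in\arg\min_{|\beta|\le\rho}\hat\Phi(\beta),$$

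and estimates the log ratio by

$$x\mapsto\hat\beta\cdot(x-z)-\log\hat\Phi(\hat\beta).\tag{1}$$

### 2.2 The problem setting

A *stream* is a deterministic sequence $q_0=p,q_1,q_2,\dots$ with $dq_t/dp=\exp(\theta_t\cdot x-A(\theta_t))$. The distribution $p$, its log-partition function $A$ and the parameters $\theta_t$ are all unknown. Write $\mathbb E_t$ for expectation under $q_t$, and $\mu_t=\mathbb E_tx$.

***Assumptions.*** For a known $\gamma>1$,

$$\gamma^{-1}I\preceq\nabla^2A\preceq\gamma I\ \text{ on }\mathbb R^d,\qquad|\mu_t-\mu_{t-1}|\le\tfrac12.$$

The first condition is also used by Chehab et al. (2023). The second fixes the units of the features. Constants $c,C>0$ depend only on $d$ and $\gamma$, and may change from line to line.

At time $t$ we receive $2n$ independent samples from $q_t$ and must estimate $\ell_t=\log(p/q_t)\in\mathcal A$. We measure errors in the norm

$$\|u\|_t^2=|\nabla u|^2+\frac{u(\mu_t)^2}{\Delta_t^2},\qquad\Delta_t=1+\max_{s\le t}|\mu_s-\mu_t|.$$

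It controls both the slope $-\theta_t$ and the value $\ell_t(\mu_t)=-D_{KL}(q_t\|p)$. The *range* of the stream is

$$m_t=\operatorname{vol}\bigcup_{s\le t}\big(\mu_s+[-2,2]^d\big).$$

Up to constants, this is the number of unit balls needed to cover the trajectory.

## 3 Checkpointed CDRE

We first describe the rule for keeping checkpoints, which does not depend on the ratio model. We then combine it with KLIEP.

### 3.1 The basic form

Suppose that a symbol $z_t$ arrives at each time, and that every symbol has a fixed random *key*. We keep a stack of pairs (symbol, value). At time $t$:

1. Compute a candidate value from the value on top of the stack and the new batch.
2. Pop every entry whose key exceeds the key of $z_t$.
3. If $z_t$ is now on top, keep its old value. Otherwise push $z_t$ with the candidate value.

Keeping the old value erases all errors made since it was stored. Let $K_t$ be the height of the stack after step $t$. An entry pushed at time $s>0$ has as its *parent* the entry that was on top at time $s-1$. The *chain* $\mathcal C_t$ is the set of push times of the current top entry and its ancestors. Only these steps contribute to the top value.

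**Lemma 1.** *Fix a sequence $z_0,\dots,z_t$ with $m$ distinct symbols.*

*(a) If the keys are independent and uniform on $[0,1]$, then $\mathbb EK_t=H_m$ and $\mathbb E|\mathcal C_t|=m$. More generally,*

$$\mathbb E\sum_{s\in\mathcal C_t}y^{K_s}=\prod_{j=1}^m\Big(1+\frac yj\Big)-1.$$

*(b) Suppose that the symbols are integers with $|z_s-z_{s-1}|\le1$. Let the key of $z$ be the 2-adic absolute value $|z+\xi|_2$, where $\xi$ is a uniformly random 2-adic integer. Then $\mathbb EK_t\le\frac12\log_2m+\frac32$ and $|\mathcal C_t|\le4m$.*

Part (a) also allows a hard memory limit. Taking $y=2$ shows that, with probability at least $1-m^22^{-k}$, the whole chain was pushed at heights at most $k$. In that case, storing only the bottom $k$ entries gives the same value at time $t$.

Stacks of suffix minima are classical in sliding-window sampling (Babcock et al., 2002) and cycle detection (Nivasch, 2004), as is their harmonic height. Correcting drift by closing loops is standard in robot mapping (Lu and Milios, 1997). We have not found the identity $\mathbb E|\mathcal C_t|=m$ in earlier work.

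### 3.2 An instantiation: Stack KLIEP

Fix a width $w\ge1$. Partition $\mathbb R^d$ into a grid of half-open cubes of side $w$, with a uniformly random offset, and name each cell by its centre. Give the cells the keys of Lemma 1(a) if $d\ge2$. If $d=1$, number them consecutively and use the keys of Lemma 1(b).

Let $\bar x_t$ be the mean of the first half of batch $t$, and let $z_t$ be the cell containing it. Let $P_z$ be the exponential tilt of $p$ with mean $z$. Apply Eq. (1) to the second half of the batch, with $\rho=2\gamma w\sqrt d+1$. This gives an estimate $\hat\psi_t^z$ of the *link* $\psi_t^z=\log(P_z/q_t)$.

The value stored with $z$ is an estimate of $\log(p/P_z)$. Write $v_t$ for the top value after step $t$. The candidate value is $-\hat\psi_0^{z_0}$ at time $0$, and

$$v_{t-1}+\hat\psi_t^{z_{t-1}}-\hat\psi_t^{z_t}$$

at later times. The output is $\hat\ell_t=v_t+\hat\psi_t^{z_t}$. A checkpoint consists of a cell label and $d+1$ real numbers. Neither the range nor the horizon is an input.

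### 3.3 Finite-sample error of Stack KLIEP

Put $\kappa_1=1/(2\ln2)$, and $\kappa_d=1$ for $d\ge2$.

**Lemma 2.** *Let $w=1$ and $|z-\mu_s|\le2\sqrt d$. Write $\hat\psi_s^z-\psi_s^z=e_0+e\cdot(x-z)$. Then $\mathbb E|(e_0,e)|^2\le C/n$ and $|\mathbb E(e_0,e)|\le C/n$.*

**Theorem 1.** *(a) Let $w=1$ and $\varepsilon_t=2d(t+1)e^{-n/(32\gamma)}$. For every stream and every $t$,*

$$\mathbb E\min\{1,\|\hat\ell_t-\ell_t\|_t^2\}\le\frac{Cm_t}{n}+\varepsilon_t.$$

*Conditionally on an event of probability at least $1-\varepsilon_t$, the expected number of checkpoints is at most $\kappa_d\ln m_t+2$.*

*(b) For every $m\ge2\cdot4^d$ there is a $t\le m$ such that every estimator, even one that stores all samples, has this risk at least $c\min\{1,m/n\}$ on some stream with $m_t\le m$.*

### 3.4 The memory needed by any regular estimator

An estimator need not use checkpoints. It could average over repeated visits, or run a Kalman filter with a reduced state. We therefore consider general recursions

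$$M_t=F_t(M_{t-1},\hat q_t)\in\mathbb R^{k_t},\qquad\hat\ell_t=G_t(M_t)\in\mathcal A,$$

where $\hat q_t$ is the empirical distribution of batch $t$, or the pair of those of its halves. The estimator may also use a random seed and keep any amount of discrete data. Both are free, and $k_t,F_t,G_t$ may depend on them.

Its *population run* replaces each empirical distribution by the true one. Consider curves of streams $q_s^\epsilon\propto e^{\epsilon g_s}q_s$, where each $g_s$ is bounded or affine. We call the estimator *regular* if, for every stream, finite horizon and almost every seed, its population run has two properties along all such curves.

- **Consistency.** For small $\epsilon$, the discrete data are constant and the outputs are the true log ratios.
- **Differentiability.** The derivatives at $\epsilon=0$ obey the chain rule $\dot M_s=\Gamma_s\dot M_{s-1}+\mathbb E_s[\phi_sg_s]$ and $\dot\ell_s=\Gamma_s'\dot M_s$, with $\dot M_{-1}=0$. The matrices $\Gamma_s,\Gamma_s'$ and the centred functions $\phi_s\in L^2(q_s)$ do not depend on the curve.

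These are the usual conditions of Fisher consistency and existence of influence functions. Some such smoothness is needed, since otherwise one real number could encode everything. Define

$$f_{t,r}=\Gamma'_t\Gamma_t\cdots\Gamma_{r+1}\phi_r,\qquad V_t=\sum_{r=0}^t\mathbb E_r\|f_{t,r}\|_t^2.$$

The $\mathcal A$-valued function $f_{t,r}$ is the influence of batch $r$ on output $t$. Thus $V_t$ is the delta-method asymptotic variance, normalized by the sample size.

Let $k^*(m,B)$ be the infimum of all $k$ for which some regular estimator has $\mathbb Ek_t\le k$ and $\mathbb EV_t\le B$, on every stream and at every time with $m_t\le m$. These expectations are over the seed.

**Theorem 2.** *There is a constant $C_0$ such that the following hold as $m\to\infty$.*

*(a) If $C_0m\le B\le\exp(m^{o(1)})$, then*

$$k^*(m,B)=(1+o(1))\,\kappa_d(d+1)\ln m.$$

*(b) For fixed $0<\alpha<2$,*

$$k^*(m,\exp(m^\alpha))=\Big(1-\frac\alpha2+o(1)\Big)\kappa_d(d+1)\ln m.$$

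*Stack KLIEP attains both bounds, with $w=1$ and $w=cm^{\alpha/2}$ respectively.*

In particular, memory $o(\ln m)$ forces a variance of at least $\exp(m^{2-o(1)})$ on some stream. This is the order of the direct comparison with $p$. In the worst case, the advantage of chaining therefore lasts only if memory grows with the range.

The idea of the lower bound is as follows. Data from one region cannot reveal a tilt of the base measure that is affine throughout that region. The estimator must remember this tilt at some location, and it cannot keep changing the location without accumulating variance. Now let the stream leave out each of $j$ parts of the region in turn. For a fraction $1/j$ of the time the remembered location is out of reach, and a further one is needed. Nesting this construction gives a harmonic sum.

## 4 Applications

### 4.1 Seasonal data

Let $q_s=\mathcal N(\mu_s,1)$, where $\mu_s$ moves back and forth over an interval of length $L$ in steps of size $\delta\le1/2$. Consider the continual KLIEP recursion of Chen et al., with a linear model and no penalty term. Write $r_s=q_{s-1}/q_s$.

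Linearizing its estimating equations shows that batch $s$ has influence $(x-\mu_s)-r_s(x)(x-\mu_{s-1})$ on the final slope. The second term is absent for $s=0$, and the first for $s=t$. The two terms have variances $1$ and $e^{\delta^2}(1+\delta^2)$, and covariance $1$. The asymptotic variance of the slope is therefore

$$2+t\big(e^{\delta^2}(1+\delta^2)-1\big),$$

which is linear in $t$. Since $m_t\le L+4$, Stack KLIEP has $\mathbb EV_t\le C(L+4)$ for all $t$. It needs no knowledge of the period, and the motion need not be periodic.

### 4.2 Monitoring the KL-divergence

Estimate $D_{KL}(q_t\|p)$ by $-\hat\ell_t(\bar x_t)$. Since $|\theta_t|\le\gamma\Delta_t$, the error is at most

$$\big(\Delta_t+|\bar x_t-\mu_t|\big)\|\hat\ell_t-\ell_t\|_t+\gamma\Delta_t|\bar x_t-\mu_t|.$$

By Theorem 1, this is $O_P(\Delta_t\sqrt{m_t/n})$ when $m_t=o(n)$ and $t\le e^{n/(64\gamma)}$. A divergence of order $\Delta_t^2$ can thus be followed for exponentially many steps, with batches of size polynomial in the range.

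## 5 Conclusion and discussion

The growth of error with time in CDRE can be removed with logarithmically many checkpoints, and no regular estimator can do so with asymptotically less memory.

The results assume a correctly specified log-linear model of fixed dimension, and a stream that does not react to the estimator's keys. Theorem 2 concerns asymptotic variance and counts real numbers. It is not a bound on bits, and it does not charge for cell labels or for the random key function.

Lemma 1 applies to any ratio model, including neural networks, provided that one can recognize when a region is revisited. Guarantees for learned features, and for streams that adapt to the output, remain open.

## A Proofs of the error bounds

### A.1 Proof of Lemma 1

Almost surely, every contiguous segment of the sequence has exactly one symbol of least key. In case (b) this holds because the symbols of a segment form an interval, and between two integers with equal keys lies one with a smaller key. Hence keys increase strictly up the stack. A symbol is on the stack exactly when no smaller key has appeared since its last occurrence.

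*Height.* List the symbols as $a_1,\dots,a_m$, most recent first. Then $a_j$ is on the stack exactly when it has the least key among $a_1,\dots,a_j$. In case (a) this has probability $1/j$.

In case (b), $a_j$ is an endpoint of the interval $\{a_1,\dots,a_j\}$. It has the least key exactly when $2^{\lceil\log_2j\rceil}$ divides $a_j+\xi$. Thus

$$\mathbb EK_t=\sum_{j\le m}2^{-\lceil\log_2j\rceil}\le1+\tfrac12\lceil\log_2m\rceil.$$

*Chain.* We split at the least key, as in the analysis of randomized search trees (Seidel and Aragon, 1996). Let $z^*$ have the least key. It is pushed at height one at its first occurrence and is never popped. After its last occurrence it is the only entry. So the chain consists of:

- the chain of the prefix before the first $z^*$;
- the time of the first $z^*$;
- the chain of the suffix after the last $z^*$, with all heights raised by one.

In case (a), $z^*$ is uniform among the $m$ symbols. The number of distinct symbols in the prefix is one less than the rank of $z^*$ in order of first occurrence, so it is uniform on $\{0,\dots,m-1\}$. The same holds for the suffix, using the order of recency. Given $z^*$, the other keys are in uniformly random order.

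By induction, the expectation in the lemma is a function $F(m)$ of $m$ alone, with $F(0)=0$ and

$$F(m)=y+\frac{1+y}m\sum_{j=0}^{m-1}F(j).$$

For $G=F+1$ this reads $mG(m)=(1+y)\sum_{j<m}G(j)$. Hence $G(m)=(1+y/m)G(m-1)$, which gives the product formula. At $y=1$ it gives $F(m)=m$.

In case (b), the decomposition shows by induction that a segment whose keys are all at least $2^{-a}$ has a chain of length at most $2^{a+1}-1$. Every $z\ne z^*$ has key $|z-z^*|_2\ge1/m$. Therefore $|\mathcal C_t|\le1+2(2m-1)$. ∎

### A.2 Proof of Lemma 2

We begin with any $w\ge1$ and $|z-\mu_s|\le2w\sqrt d$. Put $Y=x-z$ and $\Phi(\beta)=\mathbb E_se^{\beta\cdot Y}$. The function $\log\Phi$ vanishes at $0$, has gradient $\mu_s-z$ there, and has Hessian between $\gamma^{-1}I$ and $\gamma I$. Its minimizer therefore satisfies $|\beta^*|\le\rho-1$, and

$$e^{-Cw^2}\le\Phi(\beta)\le e^{C(w^2+|\beta|^2)},\qquad\nabla^2\Phi\succeq\gamma^{-1}\Phi I.\tag{2}$$

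The tilt of $q_s$ by $\beta^*$ has mean $z$, so $\psi_s^z=\beta^*\cdot Y-\log\Phi(\beta^*)$. Define the centred function

$$\chi(x)=\Big(1-\frac{e^{\beta^*\cdot Y}}{\Phi(\beta^*)},\ -\nabla^2\Phi(\beta^*)^{-1}Ye^{\beta^*\cdot Y}\Big).\tag{3}$$

By Eq. (2), $\mathbb E_s|\chi|^2\le e^{Cw^2}$.

Now let $w=1$, and let bars denote sample means. The variable $\Omega=(1+|Y|)^3e^{\rho|Y|}$ bounds $e^{\beta\cdot Y}$ and its first three derivatives on $|\beta|\le\rho$. By Eq. (2), $\mathbb E_s\Omega^4\le C$. Let $\zeta$ be the maximum of $|\bar\Omega-\mathbb E_s\Omega|$ and the norms of $\nabla^j(\hat\Phi-\Phi)(\beta^*)$ for $j=0,1,2$. Then $\mathbb E\zeta^4\le C/n^2$. It suffices to prove

$$|(e_0,e)-\bar\chi|\le C\zeta^2.\tag{4}$$

Suppose that $\zeta$ is below a sufficiently small constant. Then the convex function $\hat\Phi$ is $c$-strongly convex on a ball of radius $c$ around $\beta^*$, and $|\nabla\hat\Phi(\beta^*)|\le\zeta$. Its minimizer is therefore interior and satisfies $|\hat\beta-\beta^*|\le C\zeta$. Taylor expansion gives

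$$0=\nabla\hat\Phi(\beta^*)+\nabla^2\Phi(\beta^*)(\hat\beta-\beta^*)+O(\zeta^2),\qquad\hat\Phi(\hat\beta)=\hat\Phi(\beta^*)+O(\zeta^2),$$

and Eq. (4) follows.

Otherwise $\zeta\ge c$. We always have $|e|\le2\rho$. Jensen's inequality and $\hat\Phi(0)=1$ give $-\rho\bar\Omega\le\log\hat\Phi(\hat\beta)\le0$. So both $|(e_0,e)|$ and $|\bar\chi|$ are at most $C(1+\zeta)\le C\zeta^2$. ∎

### A.3 Proof of Theorem 1

(a) Each coordinate of $x$ is sub-Gaussian with variance proxy $\gamma$. Hence the event that $|\bar x_s-\mu_s|_\infty\le1/4$ for all $s\le t$ has probability at least $1-\varepsilon_t$. On this event:

- every visited cell lies in $\bigcup_s(\mu_s+[-2,2]^d)$, so at most $m_t$ cells are visited;
- every link used satisfies the hypothesis of Lemma 2;
- if $d=1$, consecutive cells are equal or adjacent.

The keys are independent of this event and of the cell sequence. Lemma 1 therefore gives the bound on checkpoints, and bounds the conditional mean of $|\mathcal C_t|$ by $4m_t$.

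Condition further on the first halves, the offset and the keys. This fixes $\mathcal C_t$. With exact links the output would be $\ell_t$. So $\hat\ell_t-\ell_t$ is a sum of independent terms indexed by $\mathcal C_t\cup\{t\}$, each a signed sum of at most three link errors.

A link error has $\|\cdot\|_t$-norm at most $C|(e_0,e)|$, because $|\mu_t-z|\le C\Delta_t$. By Lemma 2, the conditional mean squared error is at most $C(y+y^2)$, where $y=|\mathcal C_t|/n$. Finally, $\min\{1,C(y+y^2)\}\le2Cy$ when $C\ge1$. Taking expectations proves (a).

(b) Let $t=\lfloor m/4^d\rfloor$ and $\mu_s=(s/2,0,\dots,0)$, so that $m_t\le m$. Compare the streams $\mathcal N(\mu_s,I)$ and $\mathcal N(\mu_s,(1+\epsilon)^{-1}I)$, with $\epsilon=c/\sqrt{nt}$. For small $c$, both satisfy the assumptions, and the KL-divergence between the laws of all the data is at most $n(t+1)d\epsilon^2/2\le1/2$.

The two slopes of $\ell_t$ differ by $\epsilon t/2$. By Pinsker's inequality, any estimator errs by at least $\epsilon t/4$ with probability at least $1/4$ on one of the two streams. ∎

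## B Proof of the upper bounds in Theorem 2

Almost surely no $\mu_s$ lies on a cell boundary, so the labels in the population run are locally constant. The population links are exact. By the implicit function theorem they are differentiable, with influence function (3). Stack KLIEP is therefore regular.

If the means visit $m'$ cells, Lemma 1 gives

$$\mathbb EV_t\le e^{Cw^2}m',\qquad\mathbb Ek_t\le(d+1)(\kappa_d\ln m'+3),$$

where the count includes the current output.

We claim that $m'\le C(1+m_t/w)$. Suppose that $m'>3^d$. For each visited cell, the trajectory then joins that cell to the outside of the block of $3^d$ cells around it. It covers a distance of at least $w$ in steps of at most $1/2$. The set defining $m_t$ thus has volume at least $cw$ inside this block. Each point belongs to $3^d$ blocks, which proves the claim.

Take $w=1$ for (a), and $w=cm^{\alpha/2}$ with $c$ small for (b). ∎

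## C Proof of the lower bounds in Theorem 2

The proof uses three older ideas. Bounding the dimension of a smooth message by a rank goes back to Abelson (1980). Treating the base measure as unknown and perturbing it follows Kong et al. (2003) and Micaletto (2026). The harmonic adversary is in the spirit of lower bounds for paging (Fiat et al., 1991).

Since $k^*$ is nonincreasing in $B$, the lower bound in (a) follows from that in (b) by letting $\alpha\downarrow0$. Fix $\alpha'\in(\alpha,2)$, an integer $N\ge2$ and a real $\lambda>N$. If $d=1$, take $N=2$. Constants may now depend on these choices, and $m$ is large. Put

$$D=d+1,\qquad\nu=\Big\lfloor\frac{(1-\alpha'/2)\ln m}{\ln\lambda}\Big\rfloor,\qquad h=\nu(N-1).$$

Suppose that a regular estimator has $\mathbb EV_t\le\exp(m^\alpha)$ whenever $m_t\le m$. We construct a stream $q_s=\mathcal N(\mu_s,I)$ of range at most $m$, and find a time $s$ with

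$$\mathbb Ek_s\ge(1-o(1))\,\nu D(H_N-1).\tag{5}$$

This suffices after letting $\alpha'\downarrow\alpha$. Indeed, $(H_N-1)/\ln\lambda$ tends to $\kappa_1$ for $N=2$ and $\lambda\downarrow2$. It tends to $1$ for $\lambda=N+1\to\infty$.

### C.1 A template

In the interior of the unit cube $Q$, choose disjoint closed cubes $Q_1,\dots,Q_N$ of side $1/\lambda$, called *rooms*. Form a tree whose nodes $b$ carry sets $S_b\subseteq\{1,\dots,N\}$. The root carries the full set. A node with $|S_b|\ge2$ has, for each $i\in S_b$, a child $b\setminus i$ carrying $S_b\setminus\{i\}$.

The *base point* of the root is the centre of $Q$. For any other node it is the centre of $Q_{\min S_b}$.

For each non-leaf node $b$, choose a polygonal *road* in the interior of $Q$. It passes through the base point of $b$ and the centres of the rooms in $S_b$, and avoids all other rooms. We require that no point outside the rooms lies on three roads. For $d\ge2$ this holds for roads in general position. For $d=1$ there is only one road.

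Let $U_b$ be the union of the rooms in $S_b$ and the roads of $b$ and its descendants. Then

$$U_{b\setminus i}\cap Q_i=\emptyset,\qquad\bigcap_{i\in S_b}U_{b\setminus i}=\emptyset.$$

For the second identity, note that each room is avoided by some child. A common point outside the rooms would lie on three roads if $|S_b|\ge3$. If $|S_b|=2$, the children have no roads.

By compactness there is a $\delta\in(0,1)$ for which both identities hold with every set replaced by its closed $\delta$-neighbourhood, and all these neighbourhoods lie in $Q$. For each non-leaf $b$ we can therefore partition $Q$ into Borel sets $E_{b,i}$, $i\in S_b$, such that

$$E_{b,i}\text{ contains the }\delta\text{-neighbourhood of }Q_i\text{ and misses that of }U_{b\setminus i}.\tag{6}$$

### C.2 The stream

Let $L=cm$ with $c$ small, and put $B=L^3\exp(m^\alpha)$. We define *tours* of cubes recursively. A tour of level $0$ is one time step at the centre of the cube. A tour of level $a\ge1$ scales the template to the cube and executes the root, according to these rules.

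- A leaf carrying $\{i\}$ performs a tour of level $a-1$ of the room $Q_i$.
- A node $b$ with $|S_b|=j\ge2$ performs $J_j$ *rounds*. In each round, for every $i\in S_b$ in turn, it walks along its road to the base point of $b\setminus i$ and executes that child. After the last round it walks back to its own base point.

Each walk takes between $1$ and $CL$ steps, each of length at most $1/4$. An execution of a non-leaf node is called a *run*. We write $b$ for a run as well as for its node, $t_b$ for its last time, and $E_{b,i}$ for the correspondingly scaled sets.

The *road steps* of a round are those of its steps that lie in no lower-level tour. With $C$ large, their number is at most $P_j$, where we define

$$P_2=CL,\qquad J_j=\lceil BL^3P_j\rceil,\qquad P_{j+1}=N(J_jP_j+CL).$$

All these numbers are at most $(BL)^C$.

The stream starts at $\mu_0=0$, walks to the centre of $[L,2L]^d$, and performs a tour of level $\nu$ of that cube. Its duration $T$ satisfies $\ln T\le C\nu\ln(BL)=O(m^\alpha\ln m)$.

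The means lie on a connected union of curves of total length at most $CL\sum_{a\ge0}(N/\lambda)^a\le CL$. Hence $m_T\le m$ if $c$ is small enough.

In every scaled template, Eq. (6) holds with neighbourhoods of radius

$$R=\delta L\lambda^{-\nu}\ge cm^{\alpha'/2}.$$

### C.3 Consequences of regularity

Give $\mathcal A$ the norm $|u|^2=u(0)^2+|\nabla u|^2$, and write $\|f_{t,r}\|^2=\mathbb E_r|f_{t,r}|^2$. Since $|u|^2\le CL^2\|u\|_t^2$, we have

$$\mathbb E\sum_{r\le t}\|f_{t,r}\|^2\le B\qquad(t\le T).\tag{7}$$

Call the seed *good* if this sum is at most $BTL$ for all $1\le t\le T$. By Markov's inequality, the seed is good with probability at least $1-1/L$. Until Sec. C.6 we fix a good seed.

Tilt every $q_r$ by the same bounded function $\epsilon g$. This multiplies the covariance of each member of the family by at most $e^{O(\epsilon)}$ in either direction, so it gives a stream for small $\epsilon$. It changes $\ell_t$ only through the normalizing constants. Differentiating gives

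$$\sum_{r=0}^t\mathbb E_r[f_{t,r}g]=\mathbb E_tg-\mathbb E_0g,\tag{8}$$

where the right side is a constant element of $\mathcal A$. Tilting a single $q_r$ by $\epsilon u$, with $u\in\mathcal A$, gives for $t\ge1$

$$\mathbb E_r[f_{t,r}u]=0\quad(0<r<t),\qquad\mathbb E_t[f_{t,t}u]=\mathbb E_tu-u.\tag{9}$$

For $0\le s<t$ and Borel $E\subseteq[L,2L]^d$, define an operator on $\mathcal A$ by

$$W_{t,s}(E)u=\sum_{r=0}^s\mathbb E_r[f_{t,r}\,u1_E].$$

Say that time $r$ is *inside* $E$ if the ball of radius $R$ about $\mu_r$ is contained in $E$, and *outside* $E$ if that ball misses $E$. Time $0$ is always outside.

Hölder's inequality and the Gaussian tail bound give

$$\|1+|x|\|_{L^2(q_r)}\le C_1L,\qquad\|(1+|x|)1_{|x-\mu_r|>R}\|_{L^2(q_r)}\le C_1Le^{-R^2/16}.\tag{10}$$

Set $\Lambda=C_1L\big(2+\sqrt{(T+1)BTL}\big)$ and $\eta=\Lambda e^{-R^2/16}$. Cauchy–Schwarz gives $\|W_{t,s}(E)\|\le\Lambda$. Moreover,

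$$\begin{aligned}\|W_{t,s}(E)-\mathrm{Id}\|&\le\eta&&\text{if all times in }(s,t]\text{ are inside }E,\\ \|W_{t,s}(E)\|&\le\eta&&\text{if all times in }(s,t]\text{ are outside }E.\end{aligned}\tag{11}$$

To see this, put $g=u1_E$. Let $u'=u$ in the first case and $u'=0$ in the second. Eqs. (8) and (9) yield

$$W_{t,s}(E)u-u'=\mathbb E_t(g-u')-\mathbb E_0g-\sum_{s<r\le t}\mathbb E_r[f_{t,r}(g-u')].$$

Every integrand vanishes on the ball of radius $R$ about the corresponding mean, so Eq. (10) gives Eq. (11).

Finally, $h=O(\ln m)$, $\ln\Lambda=O(m^\alpha\ln m)$ and $R^2\ge cm^{\alpha'}$. Hence

$$h\eta\,(2Nh\Lambda)^h\to0.\tag{12}$$

### C.4 Nested runs need separate memory

For an operator $X$, let $\operatorname{rk}X$ be the number of its singular values that are at least $1/(2N)$.

Let $s$ be the time of a tour of level $0$. It lies in exactly $h$ nested runs $b_1,\dots,b_h$, listed from the outermost. Their last times $t_1,\dots,t_h$ all exceed $s$. Let $b_j\setminus i_j$ be the child being executed at time $s$, and put $E_j=E_{b_j,i_j}$. We claim that

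$$k_s\ge\sum_{j=1}^h\operatorname{rk}W_{t_j,s}(E_j).\tag{13}$$

Consider the block matrix $Z$ with blocks $Z_{ij}=W_{t_i,s}(E_j)$, for $1\le i,j\le h$. By the definition of $f_{t,r}$,

$$Z_{ij}u=\big(\Gamma'_{t_i}\Gamma_{t_i}\cdots\Gamma_{s+1}\big)\sum_{r\le s}\Gamma_s\cdots\Gamma_{r+1}\mathbb E_r[\phi_ru1_{E_j}].$$

The first factor depends only on $i$. The sum depends only on $j$ and $u$, and lies in $\mathbb R^{k_s}$. So $Z$ has rank at most $k_s$.

If $i>j$, all times in $(s,t_i]$ belong to the execution of $b_j\setminus i_j$. They are outside $E_j$ by Eq. (6), so $\|Z_{ij}\|\le\eta$ by Eq. (11).

Restrict each block row and column to the left and right singular subspaces counted by $\operatorname{rk}Z_{jj}$. This gives a square matrix $Z_0+Z_++Z_-$, split into block diagonal, strictly upper and strictly lower parts. Its order is the right side of Eq. (13), and

$$\|Z_0^{-1}\|\le2N,\qquad\|Z_+\|\le h\Lambda,\qquad\|Z_-\|\le h\eta.$$

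Since $(Z_0^{-1}Z_+)^h=0$, a finite Neumann series gives $\|(Z_0+Z_+)^{-1}\|\le(2Nh\Lambda)^h$. By Eq. (12), adding $Z_-$ preserves invertibility. This proves Eq. (13).

### C.5 The rank contributed by one round

Consider a round of a run $b$ with $|S_b|=j$. Put $X_i(s)=W_{t_b,s}(E_{b,i})$, and let $\mathcal E$ be the sum of $\|f_{t_b,r}\|^2$ over the times $r$ of the round. Call the round *calm* if $C_1L\sqrt{P_j\mathcal E}\le1/(8N)$.

For any two times $s,s'$ of the round,

$$\|X_i(s)-X_i(s')\|\le C_1L\sqrt{P_j\mathcal E}+\eta.$$

Indeed, the road steps contribute at most the first term, by Eq. (10) and Cauchy–Schwarz. At any other time the mean lies in a room of $S_b$, so that time is inside or outside $E_{b,i}$ by Eq. (6). By Eqs. (9) and (10), these times contribute at most $\eta$ in total.

The sets $E_{b,i}$ partition the scaled cube, and every time of the run is inside that cube. Eq. (11) thus gives $\|\sum_iX_i(s)-\mathrm{Id}\|\le\eta$. For arbitrary times $s_i$ in a calm round, it follows that

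$$\Big\|\sum_{i\in S_b}X_i(s_i)-\mathrm{Id}\Big\|\le\frac18+(N+1)\eta<\frac12.$$

If $\sum_i\operatorname{rk}X_i(s_i)<D$, some unit vector $u$ is orthogonal to all the right singular vectors counted. Then $|\sum_iX_i(s_i)u|\le1/2$, a contradiction. Every calm round therefore satisfies

$$\sum_{i\in S_b}\ \min_{s\text{ in the round}}\operatorname{rk}X_i(s)\ge D.\tag{14}$$

### C.6 Averaging

Choose a time $s$ of level $0$ at random, independently of the seed. To do so, start from the outermost run and repeatedly pick a uniform round and a uniform child in it. At each of the $\nu$ levels, this passes through runs with $|S_b|=N,N-1,\dots,2$.

For a run with $|S_b|=j$, the chosen round has $\mathbb E\mathcal E\le B/J_j$ by Eq. (7). It fails to be calm with probability at most $CL^2P_jB/J_j\le C/L$.

Given a good seed and a calm round, the child is still uniform. By Eq. (14), the corresponding term of Eq. (13) then has conditional mean at least $D/j$. Summing over the $h$ runs,

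$$\mathbb Ek_s\ge\Big(1-\frac CL\Big)\,\nu\sum_{j=2}^N\frac Dj.$$

Some fixed time $s$ satisfies the same bound. This is Eq. (5). ∎
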